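# Matching Bounds for Broadcast Joint Source-Channel Coding with Independent Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is encoded once and sent over independent channels to $K$ decoders, at least $\ell$ of which must meet a distortion constraint. For finite alphabets and no side information, we prove one-shot achievability and converse bounds that match up to $\delta$ in error probability and $O(\log(\ell/\delta))$ in a log-likelihood threshold. The gap does not depend on $K$, the source or the channels. For identical channels and $\ell=1$, the limit is governed by the product of the codebook diversity factor $K$ and the best of $K$ likelihood ratios, so the two gains that earlier bounds trade against each other are available together. An analogous result holds for lossless recovery with side information. We then treat lossy transmission of $m$ memoryless source symbols over identical memoryless channels, with conditionally iid side information and distortion above its minimum. We find the critical exponential growth rate of $K/\ell$ in single-letter form. When $K/\ell\to\infty$ subexponentially and the Wyner-Ziv rate and the capacity are positive, we find the exact second-order term on the scale $\sqrt{m\log(K/\ell)}$.

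## I. Introduction

In broadcast joint source-channel coding (JSCC), as formulated by Rowan, Phan and Khisti [1], an encoder maps a source symbol $W$ to one channel input $X$. Each of $K$ decoders sees its own noisy copy $Y_k$, and the system succeeds if some decoder reconstructs $W$ within distortion $D$. The model describes sensing networks in which one good reconstruction is enough to raise an alarm [1], [2].

Two benefits of having many decoders are identified in [1]. Disjoint codebooks give *codebook diversity*, while a shared codebook gives *channel diversity*. A hybrid scheme with $J$ groups of decoders, analyzed through the Poisson matching lemma (PML) [3], achieves
$$P_e\le \mathbb E\Big[\Big(1+J\,\rho(W)\max_{k\le K/J}e^{\iota(X;Y_k)}\Big)^{-1}\Big],\tag{1}$$
where $\rho(W)$ is the probability of the distortion ball around $W$. In (1), one gain is bought at the expense of the other. No converse is given in [1], so it is not settled there whether this trade-off is real. A tight analysis when several decoders must succeed is also left open.

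We answer both questions for finite alphabets. The optimal error probability is governed by a statistic of the form $K\rho(W)\max_{k\le K}e^{\iota_k}$, which contains both gains in full, and no code does essentially better. If $\ell$ decoders must succeed, the maximum is replaced by the $\ell$-th largest term. We then determine what a growing number of decoders is worth in the memoryless lossy problem with side information.

Our arguments draw on several single-decoder ideas. The one-shot converse follows the pattern of Kostina and Verdú [4], with a Kuhn-Tucker property of the kind used in [5]. The achievability proof rounds a linear program, as done for channel coding by Barman and Fawzi [6] with the relaxation of Matthews [7]. Elkayam and Feder [8] give related matching bounds for lossless JSCC with one list decoder. Sorting source symbols into unequally protected classes is standard [9].

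With side information, we adapt Watanabe's proof of the Wyner-Ziv strong converse exponent [10] and combine it with the exponent of Dueck and Körner [11]. Zhou [12] recently obtained the second-order Wyner-Ziv rate for one decoder and a fixed error probability. That result does not cover our regime, where each decoder succeeds with vanishing probability. For the channel alone, this regime is studied in [13]. Agents with independent observations but no encoder appear in decentralized guessing [14].

## II. Problem Setup

All alphabets are finite, $P_W$ has full support and logarithms are natural. The encoder sends $X=f(W)$. Decoder $k$ observes $Y_k\sim P_k(\cdot|X)$ and, if there is side information, $T_k\sim P_{T|W}(\cdot|W)$. All these observations are independent given $(W,X)$. We call the channels *identical* if every $P_k$ equals $P_{Y|X}$.

Decoder $k$ applies its own map $g_k$ to produce $\hat Z_k$. It succeeds if $\hat Z_k\in\mathcal B(W)$, where $\mathcal B(w)=\{z:d(w,z)\le D\}$. Fix a quorum $1\le\ell\le K$. An error occurs if fewer than $\ell$ decoders succeed, and $P_e^*$ is the least error probability over all codes. Private or shared randomness does not lower $P_e^*$, since it can be fixed at its best value.

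In the *memoryless setting*, the source is $W^m$ iid, the distortion is $m^{-1}\sum_j d(w_j,z_j)$, the side information is memoryless, and the channels are identical and consist of $n$ uses of $P_{Y|X}$. We use the following notation.

- $\iota$ denotes information density and $C$ is the channel capacity.
- $V_{\min}$ and $V_{\max}$ are the extremes of $\mathbb E[\operatorname{Var}(\iota(X;Y)|X)]$ over capacity-achieving inputs.
- $D_{\min}=\mathbb E[\min_z d(W,z)]$.
- A *Markov law* has the form $P_WP_{U|W}P_{T|W}P_{Z|UT}$, with $U$ on any finite alphabet.
- $R(D)$ is the minimum of $I(U;W)-I(U;T)$ over Markov laws with $\mathbb E[d(W,Z)]\le D$.

The function $R$ is the Wyner-Ziv function [15], and it is convex on $[D_{\min},\infty)$. Without side information it is the rate-distortion function.

## III. Main Results

### A. One-Shot Characterization

Suppose first that there is no side information. For a distribution $Q$ on pairs $(k,y)$ and $t\ge0$, define
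$$\psi_Q(t)=\min_x\Pr\big[\#\{k: tP_k(Y_k|x)>Q(k,Y_k)\}<\ell\ \big|\ X=x\big].$$
This function is nonincreasing, and $\psi_Q(0)=1$. For $\rho:\mathcal W\to[0,\infty)$ and $\gamma>0$, put
$$\Psi_\rho(\gamma)=\sup_Q\mathbb E\big[\psi_Q(\rho(W)/\gamma)\big].$$
For identical channels we take the supremum only over $Q(k,y)=Q_Y(y)/K$.

Let $P_Z^*$ maximize $\sum_{w:\mathcal B(w)\ne\emptyset}P_W(w)\ln P_Z(\mathcal B(w))$, and set $\rho^*(w)=P_Z^*(\mathcal B(w))$. This choice does not depend on the channels, $K$ or $\ell$.

**Theorem 1.** *Assume there is no side information. For every integer $N\ge2$, with $\Gamma=2\ell^2N^3(1+\ln N)^2$,*
$$\Psi_{\rho^*}(1/N)-\frac1N\ \le\ P_e^*\ \le\ \Psi_{\rho^*}(\Gamma)+\frac5N.\tag{2}$$
*The upper bound also holds with $\rho^*$ replaced by $P_Z(\mathcal B(\cdot))$ for any $P_Z$. The lower bound also holds with any $\rho$ that is positive wherever $\mathcal B(w)\neq\emptyset$ and satisfies*
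$$\sum_{w:\,z\in\mathcal B(w)}\frac{P_W(w)}{\rho(w)}\le1\quad\text{for all }z.\tag{3}$$

Both sides of (2) evaluate the same nondecreasing function. The logarithms of the two arguments differ by $O(\ln(\ell N))$, however large $K$ and the alphabets are.

For identical channels and $\ell=1$, which is the setting of (1),
$$\Psi_{\rho^*}(\gamma)=\sup_{Q_Y}\sum_wP_W(w)\min_x\Pr\Big[K\,\rho^*(w)\max_{k\le K}\frac{P_{Y|X}(Y_k|x)}{Q_Y(Y_k)}\le\gamma\ \Big|\ X=x\Big].$$
The factor $K$ and the maximum over all $K$ outputs appear together. Section VII shows that the improvement over (1) can be linear in the blocklength.

### B. Near-Lossless JSCC with Side Information

**Corollary 1.** *Let $\mathcal B(w)=\{w\}$ and allow side information. Then (2) holds with $\Psi_{\rho^*}(\gamma)$ replaced by*
$$\sup_Q\sum_wP_W(w)\min_x\Pr\big[\#\{k:P_{WT}(w,T_k)P_k(Y_k|x)>\gamma Q(k,T_k,Y_k)\}<\ell\ \big|\ w,x\big],$$
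*where $Q$ ranges over distributions on triples $(k,t,y)$.*

### C. Second-Order Analysis for Fixed $K$

Let $\jmath(w)$ be the $D$-tilted information [16] and $\mathcal V=\operatorname{Var}(\jmath(W))$. Define $\mathsf B(p)=\Pr[\operatorname{Bin}(K,1-p)<\ell]$, and let $\Phi$ be the standard normal cdf.

**Corollary 2.** *Consider the memoryless setting without side information, with $K$ and $\ell$ fixed. Assume that $D>D_{\min}$, that $R(D)>0$ is attained by a unique test channel $P_{Z|W}$, and that $V_{\min}>0$. Put $b=R(D)/C$. If $(mR(D)-nC)/\sqrt m\to\tau\in\mathbb R$, then*
$$P_e^*\to\mathbb E\big[\mathsf B\big(F(\tau+\sqrt{\mathcal V}\,G)\big)\big],\qquad F(u)=\min_{V\in\{V_{\min},V_{\max}\}}\Phi\Big(\frac u{\sqrt{bV}}\Big),$$
*where $G$ is standard normal.*

The proof is in Appendix D. When $\ell=1$ and $V_{\min}=V_{\max}$, the corollary shows that [1, Th. 4] with $J=1$ is second-order optimal for fixed $K$.

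### D. Lossy Coding with Side Information

We now allow side information in the memoryless setting and let $K$ and $\ell$ depend on $m$. They enter the answers only through
$$L=\ln(K/\ell).$$
For an arbitrary single-letter law $\tilde P=\tilde P_{WUTZ}\times\tilde P_{XY}$, define
$$\Delta_s=D_{\rm KL}(\tilde P_{WUTZ}\|\tilde P_{WU}P_{T|W}\tilde P_{Z|UT}),\qquad \Delta_c=D_{\rm KL}(\tilde P_{XY}\|\tilde P_XP_{Y|X}),$$
$$r=I(U;W)-I(U;T),\qquad I_c=I(X;Y),$$
with the mutual informations computed under $\tilde P$. For $b>0$, let
$$\kappa^*=\min\big\{\Delta_s+b\Delta_c+[r-bI_c]^+\big\},\tag{4}$$
where the minimum is over $\tilde P$ with $\tilde P_W=P_W$, $\tilde{\mathbb E}[d(W,Z)]\le D$ and $|\mathcal U|\le|\mathcal W||\mathcal T|+2$.

**Theorem 2.** *In the memoryless setting, let $D>D_{\min}$, $n/m\to b\in(0,\infty)$ and $L/m\to\kappa\in[0,\infty)$. Then $P_e^*\to0$ if $\kappa>\kappa^*$, and $P_e^*\to1$ if $\kappa<\kappa^*$.*

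Unlike the exponent in [10], formula (4) holds the source marginal fixed. All decoders face the same source word, so having more of them cannot make that word favorable.

For subexponential $K/\ell$, the gain appears at second order. Assume $D>D_{\min}$ and $R(D)>0$. Let $\mathcal O$ be the set of Markov laws attaining $R(D)$, and let $\Lambda$ be the compact interval of $\lambda$ such that $-\lambda$ is a subgradient of $R$ at $D$. Define
$$\sigma^2(P,\lambda)=\mathbb E_P\big[\operatorname{Var}_P\big(\iota(U;T)-\lambda d(W,Z)\mid U,W\big)\big],\qquad V_s=\min_{\lambda\in\Lambda}\sup_{P\in\mathcal O}\sigma^2(P,\lambda).$$
The quantity $\sigma^2$ is a quadratic form in the conditional covariance matrix that appears in [12].

**Theorem 3.** *In the memoryless setting, let $D>D_{\min}$, $R(D)>0$ and $C>0$. Put $v=V_s+V_{\max}R(D)/C$. Suppose that $L\to\infty$, $L=o(m)$ and*
$$\frac{mR(D)-nC}{\sqrt{2mL}}\to\tau\in\mathbb R.$$
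*Then $P_e^*\to0$ if $\tau<\sqrt v$, and $P_e^*\to1$ if $\tau>\sqrt v$.*

The proof is in Appendix E. It allows $K/\ell$ to grow arbitrarily slowly, and it needs neither differentiability of $R$ nor uniqueness of optimizers. For $\ell=1$ and $v>0$, the decoders are worth $(1+o(1))\sqrt{2vm\ln K}$ nats. By comparison, the factor $K$ in the side-information bound [1, Th. 2] is worth $\ln K$ nats.

## IV. Coding and Converse Lemmas

The first lemma is the source of the product gain. A decoding region needs to capture only about $\ell/K$ of a decoder's output probability. Regions can therefore be both restricted to outputs of high likelihood ratio and made small in probability, and the two savings multiply.

**Lemma 1.** *Let $\pi_i>0$ be finitely many weights with $\sum_i\pi_i\le1$. Given an index $i$ and an input $x$, let the decoders observe independent $O_k\sim P_k(\cdot|i,x)$. Let $N\ge2$ and $\Gamma_0=2\ell^2N^2(1+\ln N)$. There are inputs $x_i$ and decoders such that*
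$$\sum_i\pi_i\varepsilon_i\le\frac3N+\sup_Q\sum_i\pi_i\min_x\Pr\big[\#\{k:\pi_iP_k(O_k|i,x)>\Gamma_0Q(k,O_k)\}<\ell\ \big|\ i,x\big].\tag{5}$$
*Here $\varepsilon_i$ is the probability, given $(i,x_i)$, that fewer than $\ell$ decoders output $i$, and $Q$ ranges over distributions on pairs $(k,o)$. If $P_k$ does not depend on $k$, the supremum may be restricted to $Q(k,o)$ that do not depend on $k$.*

The second lemma modifies the hybrid scheme of [1]. Every decoder behaves as though its observations came from a favorable law $\tilde P$.

**Lemma 2.** *Consider the one-shot problem with identical channels and side information. Fix $\tilde P=\tilde P_{WUTZ}\times\tilde P_{XY}$ with $\tilde P_W=P_W$, a kernel $\phi(z|u,t)$, an integer $J\ge1$ and $a\ge0$. With information densities taken under $\tilde P$, let*
$$S=\iota(X;Y)+\iota(U;T)-\iota(U;W),\qquad \Theta=\ln\frac{\tilde P(T,Z|U,W)\,\tilde P(Y|X)}{P_{T|W}(T|W)\,\phi(Z|U,T)\,P_{Y|X}(Y|X)}.$$
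*Then*
$$P_e^*\le2\Big(\tilde P[d(W,Z)>D]+\tilde P[\Theta>a]+\tilde{\mathbb E}\big[(1+Je^S)^{-1}\big]\Big)+\exp\Big(\ell-\frac{Ke^{-a}}{4J}\Big).\tag{6}$$

The third lemma is a converse with no terms of order $\ln m$. This is what permits slowly growing $K/\ell$ in Theorem 3.

**Lemma 3.** *In the memoryless setting, suppose $P_e^*\le1-2\alpha$ with $\alpha>0$. Then there is a single-letter law $\tilde P$ with $|\mathcal U|\le|\mathcal W||\mathcal T|+2$, $\tilde{\mathbb E}[d(W,Z)]\le D$, $mD_{\rm KL}(\tilde P_W\|P_W)\le\ln(1/\alpha)$ and*
$$m\Delta_s+n\Delta_c+[mr-nI_c]^+\le L+2\ln(1/\alpha).\tag{7}$$

The lemmas are proved in Appendices A–C.

## V. Proof of Theorem 1

*Converse.* The maximizer $P_Z^*$ exists by compactness and upper semicontinuity. The uniform distribution gives a finite objective, so $\rho^*(w)>0$ whenever $\mathcal B(w)\ne\emptyset$. The derivative of the objective at $P_Z^*$ toward the point mass at $z$ is
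$$\sum_{w:\mathcal B(w)\ne\emptyset}P_W(w)\Big(\frac{\mathbf 1\{z\in\mathcal B(w)\}}{\rho^*(w)}-1\Big).$$
It is nonpositive, so $\rho^*$ satisfies (3).

Now fix any $\rho$ satisfying (3), any $Q$ and any code. Call decoder $k$ *strong* if $\rho(W)P_k(Y_k|X)>\gamma Q(k,Y_k)$. The probability that some decoder succeeds without being strong is at most
$$\sum_{k,y}\ \sum_{w:\,g_k(y)\in\mathcal B(w)}P_W(w)\frac{\gamma Q(k,y)}{\rho(w)}\le\gamma.$$
Outside this event, having fewer than $\ell$ strong decoders causes an error. Hence $P_e^*\ge\mathbb E[\psi_Q(\rho(W)/\gamma)]-\gamma$. Take $\gamma=1/N$ and the supremum over $Q$.

*Achievability.* Fix $P_Z$, put $\rho(w)=P_Z(\mathcal B(w))$, and let $\varrho$ be the quantile function of $\rho(W)$. Using private randomness, the encoder generates $\omega$ uniform on $(0,1)$ with $\varrho(\omega)=\rho(W)$. Its *class* is $j=\lfloor N\omega\rfloor\in\{0,\dots,N-1\}$.

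Set $\varrho_0=0$, and $\varrho_j=\varrho(j/N)$ for $j\ge1$. Then $\rho(W)\ge\varrho_j$ in class $j$, and $\rho(W)\le\varrho_j$ in class $j-1$. Classes with $\varrho_j=0$ are counted as errors.

For each other class, draw
$$M_j=\lceil(\ln N)/\varrho_j\rceil\le(1+\ln N)/\varrho_j$$
reconstruction points iid from $P_Z$. The encoder chooses uniformly among the positions whose points lie in $\mathcal B(W)$. If there are none, it chooses uniformly among all $M_j$ positions. This happens with probability at most $(1-\varrho_j)^{M_j}\le1/N$.

By exchangeability, after averaging over the points, each (class, position) pair has probability $1/(NM_j)\ge\varrho_j\Gamma_0/\Gamma$. Send this pair with the code of Lemma 1 for these weights, which does not depend on the points. A decoder outputs the point named by its decoded pair. Since $\psi_Q$ is nonincreasing and $\psi_Q(0)=1$,
$$P_e^*\le\frac4N+\sup_Q\frac1N\sum_{j=0}^{N-1}\psi_Q(\varrho_j/\Gamma).$$
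The term $j=0$ contributes $1/N$. For $j\ge1$, we have $\psi_Q(\varrho_j/\Gamma)\le\psi_Q(\rho(W)/\Gamma)$ throughout class $j-1$. The remaining terms therefore contribute at most $\mathbb E[\psi_Q(\rho(W)/\Gamma)]$. ∎

*Proof of Corollary 1.* For achievability, apply Lemma 1 with $i=w$, $\pi=P_W$ and $O_k=(T_k,Y_k)$, and note that $\Gamma_0\le\Gamma$. For the converse, call decoder $k$ strong if $P_{WT}(W,T_k)P_k(Y_k|X)>\gamma Q(k,T_k,Y_k)$. Each $(k,t,y)$ is decoded to a single $w$. The probability that some decoder succeeds without being strong is thus at most $\gamma\sum_{k,t,y}Q(k,t,y)=\gamma$, and we conclude as above. ∎

## VI. Proof of Theorem 2

Put $e_s=-\tilde{\mathbb E}[\ln P_{T|W}(T|W)]$ and $e_c=-\tilde{\mathbb E}[\ln P_{Y|X}(Y|X)]$. By definition, $\Delta_s=e_s-H(T|U,W)+I(Z;W|U,T)$. Hence
$$\begin{aligned}\Delta_s&=e_s+H(W|U)-H(T|U)-H(W|U,T,Z),&\Delta_c&=e_c-H(Y|X),\\ \Delta_s+r&=e_s+H(W)-H(T)-H(W|U,T,Z),&\Delta_c-I_c&=e_c-H(Y).\end{aligned}\tag{8}$$
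The laws with $e_s,e_c<\infty$ form a compact set on which these quantities are continuous. In particular, the minimum in (4) is attained.

*Converse.* If $P_e^*\not\to1$, Lemma 3 applies with a fixed $\alpha$ along a subsequence. Any limit point of the resulting laws is feasible in (4). Dividing (7) by $m$ shows that its objective is at most $\kappa$, so $\kappa\ge\kappa^*$.

*Achievability.* Let $\kappa>\kappa^*$. Mix the source part of a minimizer with a small weight of a law having marginal $P_{WT}$ and distortion $D_{\min}$. By continuity, we obtain $\tilde P$ and $\zeta>0$ with $\tilde{\mathbb E}[d]<D$ and objective below $\kappa-3\zeta$.

Apply Lemma 2 to the product law, with $\phi$ the product of $\tilde P_{Z|UT}$ and
$$a=m(\Delta_s+b\Delta_c+\zeta),\qquad J=\big\lceil e^{m([r-bI_c]^++\zeta)}\big\rceil.$$
By the law of large numbers, $\Theta/m\to\Delta_s+b\Delta_c$ and $S/m\to bI_c-r$ in probability, and the distortion converges to $\tilde{\mathbb E}[d]$. The first three terms of (6) therefore vanish. The last vanishes because $Ke^{-a}/(J\ell)\to\infty$. ∎

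## VII. Numerical Examples

*Binary symmetric channel.* Take crossover probability $p<1/2$, no side information, $\ell=1$ and $\ln K\sim n\kappa'$ with $\kappa'>0$. Measure the rate by $R(D)/b$.

Without side information, $\Delta_s+r=I(U,Z;W)\ge R(D)$. Equality holds, with $\Delta_s=0$, when $U=Z$ is an optimal reconstruction. Theorem 2 thus gives the threshold rate $\max\{I_c+\kappa'-\Delta_c:\Delta_c\le\kappa'\}$.

Write $t=\tilde P[X\ne Y]$ and $i(t)=\ln2+t\ln p+(1-t)\ln(1-p)$, and let $d_2$ be the binary divergence. Then $I_c-\Delta_c\le i(t)$ and $\Delta_c\ge d_2(t\|p)$, with equality for symmetric laws. The optimal rate is therefore
$$R_{\rm OPT}=\kappa'+\max_{t:\,d_2(t\|p)\le\kappa'}i(t).$$

Now evaluate (1) with the uniform input used in [1]. A group needs $e^{nd_2(t\|p)+o(n)}$ decoders to see a flip fraction $t\le p$. Optimizing $J$ gives
$$R_{\rm HY}=\kappa'+\max_{t:\,d_2(t\|p)\le\kappa'}\{i(t)-d_2(t\|p)\}.$$
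The disjoint choice $J=K$ gives $R_{\rm DJ}=C+\kappa'$, and the shared choice $J=1$ gives $R_{\rm BL}=R_{\rm OPT}-\kappa'$. The optimal gain over $C$ is exactly the sum of these two gains. For $p=0.05$, where $C=0.714$ bits, the rates in bits per channel use are as follows.

| $\kappa'$ (bits) | Disjoint | Shared | Best hybrid | Optimal |
|---|---|---|---|---|
| 0.01 | 0.724 | 0.813 | 0.813 | 0.823 |
| 0.05 | 0.764 | 0.905 | 0.905 | 0.955 |
| 0.20 | 0.914 | 0.926 | 1.056 | 1.126 |

The three middle columns evaluate the bound (1). They are not converses for the underlying schemes.

*Erased side information.* Let $W$ be a fair bit, let $T$ be $W$ erased with probability $\epsilon$, and use Hamming distortion with $q=D/\epsilon\in(0,1/2)$. Put $q_U=\min_wP(w|U)$ and let $h_2$ be the binary entropy.

A Markov law has $r=\epsilon(\ln2-\mathbb E[h_2(q_U)])$ and $\mathbb E[d]\ge\epsilon\,\mathbb E[q_U]$. By strict concavity, optimal laws have $q_U=q$ and use the most likely reconstruction, and $\Lambda=\{\ln((1-q)/q)\}$. Given $(U,W)$, an erasure lowers $\iota(U;T)-\lambda d(W,Z)$ by $\ln(2-2q)$. Hence
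$$V_s=\epsilon(1-\epsilon)\ln^2(2-2q).$$
With $\epsilon=1/2$, $D=0.05$, $\ell=1$ and a noiseless channel, $K=m$ decoders asymptotically save about $0.416\sqrt{m\ln m}$ nats relative to $mR(D)$.

## VIII. Conclusion

For finite alphabets, we characterized one-shot broadcast JSCC up to a gap independent of the number of decoders, both without side information and for lossless recovery with it. At this accuracy there is no trade-off between codebook and channel diversity. For memoryless lossy coding with side information, we found the exponential and second-order thresholds as $K/\ell\to\infty$.

We have not proved a one-shot or fixed-$K$ second-order characterization for lossy coding with side information. The constant $\Gamma$ is not optimized, and (1) may be numerically better at very short blocklengths.

## References

[1] J. Rowan, B. Phan and A. J. Khisti, "One-shot broadcast joint source-channel coding with codebook diversity," arXiv:2601.10648, 2026.

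[2] J. Rowan, B. Phan and A. Khisti, "List-level distribution coupling with applications to speculative decoding and lossy compression," NeurIPS, 2025.

[3] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[4] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2013.

[5] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," *IEEE Trans. Inf. Theory*, 2002.

[6] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, 2018.

[7] W. Matthews, "A linear program for the finite block length converse of Polyanskiy-Poor-Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, 2012.

[8] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding," arXiv:2608.15169, 2026.

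[9] D. Wang, A. Ingber and Y. Kochman, "The dispersion of joint source-channel coding," arXiv:1109.6310, 2011.

[10] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

[11] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, 1979.

[12] L. Zhou, "Exact second-order asymptotics for the discrete Wyner-Ziv problem," arXiv:2610.11998, 2026.

[13] C. T. Chubb, V. Y. F. Tan and M. Tomamichel, "Moderate deviation analysis for classical communication over quantum channels," *Commun. Math. Phys.*, 2017.

[14] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen and M. Médard, "Centralized vs decentralized targeted brute-force attacks: Guessing with side-information," arXiv:2008.12823, 2020.

[15] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

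[16] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2012.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.

[18] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, 2009.

[19] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

## Appendix A: Proof of Lemma 1

A *plan* consists of an input $x$ and sets $A_1,\dots,A_K$ of observations. Define
$$\operatorname{miss}_i(x,A)=\Pr[\#\{k:O_k\in A_k\}<\ell\mid i,x].$$
Let $\eta=1/(\ell N)$. Consider the linear program over distributions $\nu_i$ on plans,
$$v_0=\min\sum_i\pi_i\mathbb E_{\nu_i}[\operatorname{miss}_i]\quad\text{subject to}\quad\sum_i\nu_i\{o\in A_k\}\le\eta\ \text{ for all }(k,o).$$
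It is feasible, since all the sets may be empty.

*Rounding.* Draw a plan for each index independently from an optimal $\nu_i$, and let $x_i$ be its input. Decoder $k$ outputs $i$ if $i$ is the only index whose set $A_k$ contains $O_k$.

Condition on the transmitted index, its plan and the observations. If at least $\ell$ observations lie in their sets, select the first $\ell$ of them. The other plans are independent of everything conditioned on, so each selected observation is claimed by another index with probability at most $\eta$. Some realization of the plans therefore has
$$\sum_i\pi_i\varepsilon_i\le v_0+\ell\eta=v_0+1/N.$$

*Duality.* By linear programming duality, there are multipliers $q(k,o)\ge0$, of total mass $|q|$, such that
$$v_0=\sum_i\min_{x,A}\Big\{\pi_i\operatorname{miss}_i(x,A)+\sum_kq(k,A_k)\Big\}-\eta|q|.\tag{9}$$
Choosing empty sets gives $0\le v_0\le1-\eta|q|$. Hence there is a probability distribution $Q\ge\eta q$. If $P_k$ does not depend on $k$, the dual objective is concave and invariant under permutations of the decoders. In that case $q$ and $Q$ can be taken independent of $k$.

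*A random plan.* Fix $i$, and let $x$ attain the minimum in (5) for this $Q$. Put
$$G_k=\{o:\pi_iP_k(o|i,x)>\Gamma_0Q(k,o)\},\qquad\mu=\sum_kP_k(G_k|i,x),\qquad\mu_0=2\ell(1+\ln N).$$
Let $\theta=1$ if $\mu\le\mu_0$, and $\theta=\mu_0/\mu$ otherwise. Independently for each $k$, take $A_k=G_k$ with probability $\theta$ and $A_k=\emptyset$ otherwise. Then
$$\mathbb E\sum_kq(k,A_k)\le\frac\theta\eta\sum_kQ(k,G_k)\le\frac{\theta\mu\pi_i}{\eta\Gamma_0}\le\frac{\mu_0\pi_i}{\eta\Gamma_0}=\frac{\pi_i}N.$$

If $\theta=1$, the miss probability is the probability in (5). If $\theta<1$, we use the fact that any sum $H$ of independent indicators satisfies
$$\Pr[H<\ell]\le e^\ell\,\mathbb E[e^{-H}]\le e^{\ell-\mathbb E[H]/2}.\tag{10}$$
The count $H=\#\{k:O_k\in A_k\}$ has mean $\mu_0$, so the expected miss probability is at most $N^{-\ell}\le1/N$.

Bound each minimum in (9) by its average over this random plan. This shows that $v_0$ is at most the supremum in (5) plus $2/N$. ∎

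## Appendix B: Proof of Lemma 2

We use the conditional PML [3, Lem. 2], which on a finite alphabet reads as follows. Let $\Pi=(E_\beta)$ be iid unit exponential variables, independent of $W$. To *select with* a distribution $P$ means to minimize $E_\beta/P(\beta)$. Select $B$ with $P_{B|W}$, draw $O$ from $P_{O|B,W}$, and select $\hat B$ with any kernel $Q_{B|O}$. Then $(W,B,O)$ has law $P_WP_{B|W}P_{O|B,W}$, and
$$\Pr[\hat B\ne B\mid W,B,O]\le\Big(1+\frac{Q_{B|O}(B|O)}{P_{B|W}(B|W)}\Big)^{-1}.$$

*The scheme.* The encoder selects $B=(U,X,\Xi)$ with $\tilde P_{U|W}\times\tilde P_X\times\operatorname{Unif}\{1,\dots,J\}$ and sends $X$. Decoder $k$ draws an independent uniform label $\Xi_k$. It selects with $\tilde P_{U|T}(\cdot|T_k)\times\tilde P_{X|Y}(\cdot|Y_k)\times\delta_{\Xi_k}$, where undefined conditionals are chosen arbitrarily. Call the first coordinate of its selection $\hat U(T_k,Y_k,\Xi_k)$. It then outputs an independent sample from $\phi(\cdot|\hat U,T_k)$.

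Given $(\Pi,W)$, the decoders succeed independently with a common probability
$$p\ge\frac1J\sum_{t,y,z}P_{T|W}(t|W)P_{Y|X}(y|X)\phi(z|U,t)\,\mathbf 1\{\hat U(t,y,\Xi)=U,\ d(W,z)\le D\}.$$

*Change of measure.* Keep $(\Pi,W)$, and draw auxiliary variables $(T,Z,Y)$ from $\tilde P_{TZ|UW}\tilde P_{Y|X}$. Let $\mathcal E$ be the event that $\hat U(T,Y,\Xi)=U$, $d(W,Z)\le D$ and $\Theta\le a$. The last display gives
$$p\ge J^{-1}e^{-a}\Pr[\mathcal E\mid\Pi,W].$$

Apply the PML with $O=(T,Y,\Xi)$. The ratio $Q_{B|O}/P_{B|W}$ equals $Je^S$, so $\Pr[\mathcal E^c]$ is at most the sum in parentheses in (6). By Markov's inequality, $p\ge e^{-a}/(2J)$ except with probability at most $2\Pr[\mathcal E^c]$. Inequality (10) completes the proof. ∎

## Appendix C: Proof of Lemma 3

Fix an optimal code. Let $\mathcal G$ be the set of source words whose conditional success probability is at least $\alpha$. Then $P_W^m(\mathcal G)\ge\alpha$. For $w^m\in\mathcal G$, the expected number of successful decoders is at least $\alpha\ell$. A uniformly chosen decoder is a kernel $g(z^m|t^m,y^n)$, and it succeeds on every such word with probability at least $\alpha e^{-L}$.

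Define a new law as follows. Draw $W^m$ from $P_W^m(\cdot|\mathcal G)$ and set $X^n=f(W^m)$. Given $W^m$, draw $(T^m,Y^n,Z^m)$ from its law under $g$ conditioned on success. All entropies below refer to this new law.

Let $j$ and $i$ be independent uniform source and channel positions. Set
$$(W,T,Z)=(W_j,T_j,Z_j),\qquad U=(j,Y^n,W^{j-1},T_{j+1}^m),\qquad(X,Y)=(X_i,Y_i).$$
Let $\tilde P$ be the product of the laws of $(W,U,T,Z)$ and $(X,Y)$. Then $\tilde{\mathbb E}[d]\le D$. Moreover,
$$\ln\frac1\alpha\ge\ln\frac1{P_W^m(\mathcal G)}=\big[mH(W)-H(W^m)\big]+mD_{\rm KL}(\tilde P_W\|P_W),\tag{11}$$
and both terms on the right are nonnegative.

Given $W^m$, the divergence of the new law of $(T^m,Y^n,Z^m)$ from the old one is at most $L+\ln(1/\alpha)$. Expand it by the chain rule. Since $g$ does not depend on $w^m$, the term for $Z^m$ is at least $I(Z^m;W^m|T^m,Y^n)$. With $e_s,e_c$ as in Section VI, we obtain $\Delta_s'+\Delta_c'\le L+\ln(1/\alpha)$, where
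$$\begin{aligned}\Delta_c'&=ne_c-H(Y^n|W^m),\\ \Delta_s'&=me_s-H(T^m|W^m,Y^n)+I(Z^m;W^m|T^m,Y^n)\\&=me_s+H(W^m|Y^n)-H(T^m|Y^n)-H(W^m|Y^n,T^m,Z^m).\end{aligned}$$

As in [10], telescoping $H(W^j,T_{j+1}^m|Y^n)$ over the positions gives
$$H(W^m|Y^n)-H(T^m|Y^n)=m[H(W|U)-H(T|U)].$$
Also $H(W^m|Y^n,T^m,Z^m)\le mH(W|U,T,Z)$ and $H(Y^n|W^m)\le nH(Y|X)$. By (8),
$$\Delta_s'+\Delta_c'\ge m\Delta_s+n\Delta_c.$$

For a second lower bound, use $H(W^m|Y^n)-H(Y^n|W^m)=H(W^m)-H(Y^n)$ to write
$$\Delta_s'+\Delta_c'=me_s+ne_c+H(W^m)-H(Y^n)-H(T^m|Y^n)-H(W^m|Y^n,T^m,Z^m).$$
We have $H(Y^n)\le nH(Y)$ and $H(T^m|Y^n)\le mH(T)$, and (11) gives $H(W^m)\ge mH(W)-\ln(1/\alpha)$. By (8) again,
$$\Delta_s'+\Delta_c'\ge m(\Delta_s+r)+n(\Delta_c-I_c)-\ln(1/\alpha).$$
The two lower bounds give (7).

Finally, the support lemma [17] reduces $|\mathcal U|$ to $|\mathcal W||\mathcal T|+2$ while preserving $\tilde P_{WT}$, $\tilde{\mathbb E}[d]$, $H(W|U)-H(T|U)$ and $H(W|U,T,Z)$. By (8), it also preserves $\Delta_s$ and $r$. ∎

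## Appendix D: Proof of Corollary 2

For a distribution $Q_Y$ on $\mathcal Y^n$, let
$$F_{Q_Y}(u)=\min_{x^n}\Pr\Big[\ln\frac{P^n_{Y|X}(Y^n|x^n)}{Q_Y(Y^n)}\le nC+u\sqrt m\ \Big|\ x^n\Big].$$
Since $\mathsf B$ is increasing, $\psi_Q(\rho/\gamma)=\mathsf B(F_{Q_Y}(u))$ with $u=(\ln(\gamma/(K\rho))-nC)/\sqrt m$. Note that $n/m\to b$.

*Upper bound on $F_{Q_Y}$.* Replace the minimum by an average over an iid capacity-achieving input. The event $Q_Y(Y^n)>mP_Y^n(Y^n)$ has probability at most $1/m$, for every $Q_Y$. The central limit theorem, applied with inputs attaining $V_{\min}$ and $V_{\max}$, gives $\sup_{Q_Y}F_{Q_Y}(u)\le F(u)+o(1)$.

*Lower bound on $F_{Q_Y}$.* As in [18], let $\bar Q$ be the uniform mixture of the iid output laws induced by the input types. For $x^n$ of type $P$, the log-likelihood ratio against $\bar Q$ is at most the sum of the $n$ information densities for input law $P$, plus $|\mathcal X|\ln(n+1)$. This sum has mean at most $nC$. Its per-letter variance is continuous in $P$, and its average third absolute central moment is bounded [19].

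Take any subsequence along which the types of the minimizing inputs converge. If the limit does not achieve capacity, Chebyshev's inequality gives $F_{\bar Q}(u)\to1$. Otherwise the limiting variance lies in $[V_{\min},V_{\max}]$ and the Berry-Esseen theorem applies. In both cases $F_{\bar Q}(u)\ge F(u)-o(1)$.

Both estimates are uniform in $u$, because the functions are monotone and $F$ is a continuous cdf.

*The source.* Apply Theorem 1 with $N=m$. With $\lambda=-R'(D)$, the tilted information satisfies $\mathbb E[e^{\jmath(W)+\lambda(D-d(W,z))}]\le1$ for all $z$ [16]. Hence $\rho(w^m)=\exp(-\sum_j\jmath(w_j))$ satisfies (3), and we use it in the converse.

For achievability, let $P_Z$ be the optimal reconstruction marginal. Under our assumptions, [16, Lem. 2] gives
$$-\ln P_Z^m(\mathcal B(W^m))\le\sum_j\jmath(W_j)+O(\ln m)$$
with probability $1-o(1)$.

Finally, $(\sum_j\jmath(W_j)-nC+O(\ln m))/\sqrt m$ converges in law to $\tau+\sqrt{\mathcal V}G$. Since $\mathsf B\circ F$ is bounded, continuous and nondecreasing, the two bounds give the stated limit. ∎

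## Appendix E: Proof of Theorem 3

Here $n/m\to b=R(D)/C$. Throughout, $s=\theta\sqrt{2L/m}$ for a fixed $\theta>0$, so $s\to0$. We need three elementary facts.

First, every information density satisfies
$$\mathbb E[e^{|\iota(A;B)|}]\le\mathbb E[e^{\iota}]+\mathbb E[e^{-\iota}]\le|\mathcal A_B|+1,\tag{12}$$
where $\mathcal A_B$ is the alphabet of $B$.

Second, suppose $\tilde P_{AB}\ll P^0_{AB}$ and $\tilde P_A=P^0_A$, and let $\iota_0$ be the information density of $P^0$. Then
$$\tilde I(A;B)-\tilde{\mathbb E}[\iota_0]=D_{\rm KL}(\tilde P_{AB}\|P^0_{AB})-D_{\rm KL}(\tilde P_B\|P^0_B)\in\big[0,\ D_{\rm KL}(\tilde P_{AB}\|P^0_{AB})\big].\tag{13}$$

Third, suppose $\tilde P$ and $P^0$ agree on a variable $A$, have divergence $\Delta<\infty$, and $\mathbb E_0[e^{|f|}]\le c$. Put $h=f-\mathbb E_0[f|A]$. For $0<s\le1/4$,
$$\tilde{\mathbb E}[f]-\mathbb E_0[f]\le\frac\Delta s+\frac s2\,\mathbb E_0[h^2]+O(s^2),\tag{14}$$
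with a constant depending only on $c$. To see this, note that the Cauchy-Schwarz and Jensen inequalities give $\mathbb E_0[e^{|h|/2}]\le c$. Taylor's theorem then gives $\ln\mathbb E_0[e^{sh}]\le s^2\mathbb E_0[h^2]/2+O(s^3)$. The left side of (14) equals $\tilde{\mathbb E}[h]$, and $s\tilde{\mathbb E}[h]\le\Delta+\ln\mathbb E_0[e^{sh}]$ by the variational formula for divergence.

### Converse

Suppose $P_e^*\le1-2\alpha$ along a subsequence, and take $\tilde P$ from Lemma 3. Let
$$P^0=\tilde P_{WU}P_{T|W}\tilde P_{Z|UT}\times\tilde P_XP_{Y|X}.$$
Pass to a subsequence on which the factors of $P^0$ converge, and call the limit $P^\infty$. By (7), $\Delta_s,\Delta_c\to0$, so also $\tilde P\to P^\infty$.

The source part of $P^\infty$ is a Markov law with distortion at most $D$. By (7), the limit satisfies $R(D)\le r\le bI_c\le bC=R(D)$. Its source part therefore lies in $\mathcal O$, and its input achieves capacity.

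Let $\lambda$ attain the minimum defining $V_s$, and let $r_0$ be the value of $r$ under $P^0$. We claim that
$$r_0+\lambda(\mathbb E_0[d]-D)\ge R(D)-O(m^{-1/2}).\tag{15}$$
Hold the kernels fixed and vary the source law $p$. At $p=P_W$, the left side is at least $R(D)$ by the subgradient property. The derivative of $r_0=H(U|T)-H(U|W)$ in $p(w)$ is
$$\sum_tP_{T|W}(t|w)\,D_{\rm KL}(P_{U|W=w}\|P_{U|T=t}).$$
This lies in $[0,\ln(|\mathcal T|/p(w))]$, because $P(u|t)\ge p(w)P(t|w)P(u|w)$. The left side of (15) is thus Lipschitz near $P_W$, uniformly in the kernels. Pinsker's inequality gives $\|\tilde P_W-P_W\|_1=O(m^{-1/2})$, which proves (15).

Apply (14) twice: with $f=\iota_0(U;T)-\lambda d(W,Z)$ and $A=(U,W)$, and with $f=\iota_0(X;Y)$ and $A=X$. By (12), the constants are uniform. In each case $\mathbb E_0[h^2]$ converges to its value under $P^\infty$. Indeed, $f$ converges at points of positive limiting probability, and the exponential moment bound makes the other points negligible. The two limits are at most $V_s$ and $V_{\max}$ respectively.

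Together with (13), (15) and $\tilde{\mathbb E}[d]\le D$, this gives
$$\begin{aligned}r&\ge R(D)-\Delta_s(1+1/s)-\tfrac s2(V_s+o(1))-O(m^{-1/2}),\\ I_c&\le C+\Delta_c(1+1/s)+\tfrac s2(V_{\max}+o(1)).\end{aligned}$$
Combining these with (7),
$$mR(D)-nC\le(L+O(1))(1+1/s)+\tfrac{ms}2(v+o(1))+O(\sqrt m).$$
Divide by $\sqrt{2mL}$. Since $L\to\infty$ and $L=o(m)$, we obtain $\tau\le1/(2\theta)+\theta v/2$. The infimum over $\theta>0$ gives $\tau\le\sqrt v$.

### Achievability

Let $\tau<\sqrt v$. Mixing Markov laws on disjoint auxiliary alphabets gives a Markov law, and it leaves $\iota(u;w)$ and $\iota(u;t)$ unchanged. Hence the convex quadratics $\sigma^2(P,\cdot)$, $P\in\mathcal O$, form a convex set.

By the minimax theorem, there is $P\in\mathcal O$ such that $\tau<\sqrt{v'}$, where
$$v'=\sigma^2+bV_{\max},\qquad\sigma^2=\min_{\lambda\in\Lambda}\sigma^2(P,\lambda).$$
Choose $\theta>0$ and $\xi'>0$ with $\theta^2v'<1$ and $\theta(v'-\xi')>\tau$.

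Let $\lambda^*$ attain $\sigma^2$. Under $P$, put
$$f=\iota(U;T)-\lambda^*d(W,Z),\qquad h=f-\mathbb E[f|U,W],\qquad\beta=\mathbb E[h\,d(W,Z)].$$
Then $\mathbb E[h\,\iota(U;T)]=\sigma^2+\lambda^*\beta$. The derivative of $\sigma^2(P,\cdot)$ at $\lambda^*$ is $-2\beta$, so optimality gives $\lambda^*\beta=\max_{\lambda\in\Lambda}\lambda\beta$.

The derivative of $R$ at $D$ in the direction $-(\beta+\xi)$ is $\max_{\lambda\in\Lambda}\lambda(\beta+\xi)$. Choosing first $\xi>0$ and then $\zeta>0$ small, we obtain a Markov law $P'$ with
$$\mathbb E_{P'}[d]\le D-\zeta(\beta+\xi),\qquad r(P')\le R(D)+\zeta(\lambda^*\beta+\xi').$$

Give $P'$ an auxiliary alphabet disjoint from that of $P$, and set $h=0$ on it. Let $P_{XY}$ have a capacity-achieving input attaining $V_{\max}$, and put $h_c=\iota(X;Y)-C$. The functions $h$ and $h_c$ are bounded on the supports, and have zero conditional mean given $(U,W)$ and $X$ respectively. For large $m$ we can therefore define
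$$P^0=(1-s/\zeta)P+(s/\zeta)P',\qquad\tilde P_{WUTZ}=(1+sh)P^0,\qquad\tilde P_{XY}=(1+sh_c)P_{XY}.$$
Here $\tilde P_{WU}=P^0_{WU}$. Direct calculation and (13) give
$$\tilde{\mathbb E}[d]\le D-s\xi+O(s^2),\qquad r\le R(D)-s(\sigma^2-\xi')+O(s^2),\qquad I_c\ge C+sV_{\max}.$$

Apply Lemma 2 to the product of $\tilde P$, with $J=1$, $\phi$ the product of $P^0_{Z|UT}$, and $a=\theta'L$ for some $\theta'\in(\theta^2v',1)$. Under this product law:

- The total distortion has mean at most $mD-(\theta\xi+o(1))\sqrt{2mL}$ and variance $O(m)$.
- $S$ has mean at least $(\theta(v'-\xi')-\tau+o(1))\sqrt{2mL}$, and variance $O(m)$ by (12).
- $\Theta$ is a sum of independent terms $\ln(1+sh)$ and $\ln(1+sh_c)$. It has mean $(\theta^2v'+o(1))L$ and variance $O(L)$.

Since $L\to\infty$, Chebyshev's inequality shows that the first three terms of (6) vanish. The last term is $\exp\big(\ell(1-e^{(1-\theta')L}/4)\big)$, which also vanishes. Hence $P_e^*\to0$. ∎
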